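# Action-induced disentanglement by composition of masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on a physical system can single out latent variables that passive observation leaves entangled. Muñoz-Gil et al. (2026) made this precise for minimal action-induced representations (minAIRs). Their proof covers a path in latent space with overlapping boxes and changes one coordinate at a time inside each box. Here, we give a proof that needs neither construction. It rests on one identity: the product of the masks of several actions is the mask of their overlap. The proof treats all actions at once, needs no auxiliary lemma, and does not use continuity of the encoders or decoders. We also recover the more general version of the theorem on convex patches.

---

Models such as variational autoencoders (Kingma & Welling, 2013) describe high-dimensional data through a few latent neurons. To read these neurons as physical quantities, one needs to know that two equally good models agree on what they encode. Without further structure they need not agree (Locatello et al., 2019; Khemakhem et al., 2020).

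One source of such structure is the overlap between partial descriptions of a system. Shu et al. (2020) derive intersection rules for weakly supervised disentanglement, and Yao et al. (2024) identify the latent variables shared by several views. A related principle in probability is the intersection property of conditional independence, which Peters (2015) proves for continuous densities with path-connected support. In the setting of physical experiments, Muñoz-Gil et al. (2026) introduced action-induced representations, in which each action reads only some of the neurons. Their main theorem states that, in minimal representations with convex latent spaces, the neurons shared by a family of actions are unique up to a bijection.

In this work, we give a simpler proof of that theorem. We let each action operate on small displacements in latent space through a mask, which erases the entries that the action does not read. A function that is unchanged by each mask is unchanged by their product, and the product keeps exactly the shared entries.

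Section 1 recalls the setting and states the theorem. Section 2 introduces the masks and compares the argument with earlier ones. Appendix A contains the complete proofs, and Appendix B shows why openness and convexity are needed.

## 1. Minimal action-induced representations

The framework of this section is due to Muñoz-Gil et al. (2026). Let $X$ be a manifold of observations and $P_{\mathbb A}$ a finite set of allowed action combinations, called actions for short. Each $A\in P_{\mathbb A}$ has an outcome map $y_A:X\to Y_A$ into a manifold $Y_A$.

**Example 1.** An object is described by its mass, charge and temperature, $x=(m,q,T)$, which range over an open convex set $X\subseteq\mathbb R^3$. One action returns $y_1=(m,q)$ and a second returns $y_2=(m,T)$.

A representation assigns to each action a set $I_A$ of latent indices. We write $z_A=(z_i)_{i\in I_A}$ for a latent vector $z$, and $Z_A=\{z_A: z\in Z\}$ for a set $Z$ of such vectors.

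**Definition 1.** A *minimal action-induced representation* (minAIR) is a tuple $\big(Z,\psi,(I_A,\phi_A)_{A\in P_{\mathbb A}}\big)$ with the following properties.

1. The latent space $Z\subseteq\mathbb R^{d_Z}$ is open, and the encoder $\psi:X\to Z$ is continuous and surjective.
2. The union of the index sets $I_A$ is $\{1,\dots,d_Z\}$.
3. Each decoder $\phi_A:Z_A\to Y_A$ is a homeomorphism, and $\phi_A(\psi(x)_A)=y_A(x)$ for all $x\in X$.

We compare two minAIRs of the same data, with latent spaces $Z$ and $C$, and distinguish their ingredients by superscripts $(z)$ and $(c)$. The two codes of an observation are abbreviated as $z(x)=\psi^{(z)}(x)$ and $c(x)=\psi^{(c)}(x)$.

Fix a nonempty family $\mathcal A=\{A_1,\dots,A_n\}\subseteq P_{\mathbb A}$. Its *overlaps* are

$$
I^{(z)}_O=\bigcap_{A\in\mathcal A}I^{(z)}_A,\qquad I^{(c)}_O=\bigcap_{A\in\mathcal A}I^{(c)}_A .
$$

A subscript $O$ denotes restriction to these indices, and $\pi_O^{(c)}$ is the corresponding projection for $C$. If an overlap is empty, the restricted space is a single point. Each $A\in\mathcal A$ gives a map

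$$
g_A:=\pi^{(c)}_O\circ\big(\phi^{(c)}_A\big)^{-1}\circ\phi^{(z)}_A:\ Z_A\to C_O .
$$

**Theorem 1** (Muñoz-Gil et al., 2026, Theorem 1)**.** *Suppose that the two minAIRs have convex latent spaces $Z$ and $C$. Then there is a bijection $g:Z_O\to C_O$ such that*

$$
g_A(z_A)=g(z_O)\qquad\text{for all } z\in Z \text{ and } A\in\mathcal A .
$$

Thus the value of $g_A$ depends neither on the action $A$ nor on how $z_O$ is completed to $z_A$, and the shared neurons of the two models determine each other. We prove this in Appendix A, followed by the version for convex patches.

**Example 2.** For the data of Example 1, both $z=(m,q,T)$ and $c=(2m,\,q+m,\,T+m)$ are minAIRs, with $I_1=\{1,2\}$ and $I_2=\{1,3\}$. The shared neuron is the first one, and $g(m)=2m$. The other neurons may mix with the mass, but the shared neuron cannot mix with charge or temperature.

## 2. Masks: a short route to disentanglement

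**Masks and their products.** The *mask* $M_A$ is the diagonal $d_Z\times d_Z$ matrix whose $i$-th diagonal entry is $1$ if $i\in I_A^{(z)}$ and $0$ otherwise. Define $M_O$ in the same way from $I^{(z)}_O$. Multiplying diagonal entries gives

$$
M_{A_1}M_{A_2}\cdots M_{A_n}=M_O . \tag{1}
$$

A mask never increases the Euclidean norm, so it maps every ball centered at the origin into itself. Masks can therefore be applied repeatedly to a small displacement without leaving the latent space.

**Example 3.** In the running example, let $f$ be any function on $Z$ that can be computed from $(m,q)$ and also from $(m,T)$. Applying the two masks to a small displacement of a point $p\in Z$ gives

$$
f\big(p+(\delta m,\delta q,\delta T)\big)=f\big(p+(\delta m,\delta q,0)\big)=f\big(p+(\delta m,0,0)\big).
$$

Along a segment of fixed mass, $f$ is therefore locally constant, and hence constant. The proof of Theorem 1 is this calculation with $f=c_O$.

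**Why is this simpler?** The original proof (Muñoz-Gil et al., 2026, Appendix B) joins two latent points by a segment and thickens it to a tube of uniform width. It inscribes boxes in the tube and spaces them along a lattice so that consecutive boxes meet. It then exchanges coordinates one by one inside each box, selecting a suitable action for every exchange, and passes from box to box. A separate lemma handles projections and lifts of segments.

We keep three ingredients of that proof: the observation that every action in $\mathcal A$ computes the same $c_O$, the straight segment, and the exchange of $Z$ and $C$ that gives the inverse. Equation (1) replaces the coordinate exchanges. Since we apply it at each point separately, no uniform radius is needed, and the tube, boxes and lattice disappear. Since we work with a single function on $Z$, no segment has to be projected or lifted, and the lemma disappears too.

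**Comparison with related arguments.** On a Cartesian product, it is folklore that a function determined by each of two sets of coordinates is determined by their intersection. The masks express this fact locally. Peters (2015, proof of Proposition 1) already uses that resetting coordinates to those of the center does not leave a ball. He combines this with a finite cover of a path and a zigzag between neighboring centers, neither of which is needed here.

For smooth models, one usually integrates vanishing partial derivatives (Lachapelle et al., 2024, Proposition 1; Brady et al., 2024, Lemma A.18). To follow that route here, one would pass from partial derivatives to the derivative along an oblique segment, and the standard proof of that step again moves one coordinate at a time. The only fact from analysis that we need for Theorem 1 is that a locally constant function on an interval is constant.

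## Conclusion

We have shown that action-induced disentanglement follows from multiplying masks. Each hypothesis has one task. Surjective encoders and invertible decoders let the two models be compared, openness gives the masks room to act, and convexity supplies the segment. The proof of Theorem 1 uses no continuity, no manifold structure on the data, and no requirement that every neuron be read by some action. It therefore applies to arbitrary sets $X$ and $Y_A$, with arbitrary surjective encoders and bijective decoders.

## References

Brady, J., von Kügelgen, J., Lachapelle, S., Buchholz, S., Kipf, T., and Brendel, W. Interaction asymmetry: A general principle for learning composable abstractions. arXiv:2411.07784, 2024.

Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

Kingma, D. P. and Welling, M. Auto-encoding variational Bayes. arXiv:1312.6114, 2013.

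Lachapelle, S., Rodríguez López, P., Sharma, Y., Everett, K., Le Priol, R., Lacoste, A., and Lacoste-Julien, S. Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. arXiv:2401.04890, 2024.

Locatello, F., Bauer, S., Lucic, M., Rätsch, G., Gelly, S., Schölkopf, B., and Bachem, O. Challenging common assumptions in the unsupervised learning of disentangled representations. In *ICML*, 2019.

Muñoz-Gil, G., Poulsen Nautrup, H., Majumder, A., de Schoulepnikoff, P., Fürrutter, F., Krumm, M., and Briegel, H. J. Disentanglement by means of action-induced representations. arXiv:2602.06741, 2026.

Peters, J. On the intersection property of conditional independence and its application to causal discovery. *Journal of Causal Inference*, 3(1):97–108, 2015. Numbering follows arXiv:1403.0408.

Shu, R., Chen, Y., Kumar, A., Ermon, S., and Poole, B. Weakly supervised disentanglement with guarantees. In *ICLR*, 2020. arXiv:1910.09772.

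Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G., von Kügelgen, J., and Locatello, F. Multi-view causal representation learning with partial observability. In *ICLR*, 2024. arXiv:2311.04056.

## A. Proof of Theorem 1

*Proof.* Both representations decode to $y_A(x)$, so

$$
g_A\big(z(x)_A\big)=c(x)_O\qquad\text{for all } x\in X \text{ and } A\in\mathcal A. \tag{2}
$$

Every point of $Z$ has the form $z(x)$. Hence $f(z):=g_A(z_A)$ is the same function on $Z$ for all $A\in\mathcal A$.

Given $p\in Z$, choose an open ball $B$ centered at $0$ with $p+B\subseteq Z$, and set $F(v)=f(p+v)$ for $v\in B$. For each $A\in\mathcal A$, the mask $M_A$ maps $B$ into itself and preserves $v_A$, so $F\circ M_A=F$. By (1), $F\circ M_O=F$. That is,

$$
f(p+v)=f(p+M_Ov)\qquad\text{for all } v\in B. \tag{3}
$$

Now let $z,z'\in Z$ satisfy $z_O=z'_O$, and put $w=z'-z$, so that $M_Ow=0$. By convexity, $t\mapsto f(z+tw)$ is defined on $[0,1]$. It is locally constant by (3), applied with $p=z+tw$ and $v=sw$ for small $|s|$. It is therefore constant, and $f(z)=f(z')$. Thus $f(z)=g(z_O)$ for a function $g:Z_O\to C_O$.

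By (2), $g(z(x)_O)=c(x)_O$ for all $x$. Exchanging the two representations gives a function $\tilde g:C_O\to Z_O$ with $\tilde g(c(x)_O)=z(x)_O$ for all $x$. Both encoders are surjective, so $g$ and $\tilde g$ are mutually inverse. ∎

### A.1. Convex patches

Muñoz-Gil et al. (2026, Theorem 2) also state a version for a convex part of the latent space, with additional topological conclusions. We derive it from the same argument. Below, $U$ is their $Z|_{\mathrm{patch}}$, and we read their $C|_{\mathrm{patch}}$ as the corresponding set $V$ of codes in $C$.

**Theorem 2.** *Take any two minAIRs and a nonempty family $\mathcal A\subseteq P_{\mathbb A}$. Let $U\subseteq Z$ be open and convex, and put $V=\{c(x): z(x)\in U\}$.*

1. *There is a continuous surjection $g:U_O\to V_O$ with $g_A(z_A)=g(z_O)$ for all $z\in U$ and $A\in\mathcal A$. The set $V_O$ is path-connected and open.*
2. *If $V\subseteq W\subseteq C$ for some open convex set $W$, then $g$ is a homeomorphism.*

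*Proof.* Equations (2) and (3) did not use convexity. The segment argument applies to any $z,z'\in U$ with $z_O=z'_O$, so $f(z)=g(z_O)$ on $U$ for a function $g$ on $U_O$. By (2),

$$
g\big(z(x)_O\big)=c(x)_O\qquad\text{whenever } z(x)\in U, \tag{4}
$$

so the image of $g$ is $V_O$.

The function $f$ is continuous, because the decoders and their inverses are. Given $p\in U$, let $\iota(u)$ be $p$ with its overlap entries replaced by $u$. For $u$ near $p_O$ we have $\iota(u)\in U$ and $g(u)=f(\iota(u))$. Hence $g$ is continuous. As the continuous image of the convex set $U_O$, the set $V_O$ is path-connected.

For openness, note that every index of $Z$ belongs to $I_A^{(z)}$ for some $A\in P_{\mathbb A}$, and that

$$
z(x)_A=\big(\phi_A^{(z)}\big)^{-1}\Big(\phi_A^{(c)}\big(c(x)_A\big)\Big).
$$

Choosing one such $A$ for each index gives a continuous map $k:C\to\mathbb R^{d_Z}$ with $k(c(x))=z(x)$. Since $C$ is open, $V=k^{-1}(U)$ is open, and so is its coordinate projection $V_O$. This proves part 1.

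For part 2, apply part 1 to $W$ with the representations exchanged. This gives a continuous map $\tilde g$ on $W_O\supseteq V_O$ with $\tilde g(c(x)_O)=z(x)_O$ whenever $c(x)\in W$. By (4), its restriction to $V_O$ is the inverse of $g$. ∎

## B. The roles of openness and convexity

The proof of Theorem 1 uses openness for the local identity (3) and convexity for the segment. Neither assumption can simply be dropped.

**Example 4** (Without openness)**.** Let $X=\mathbb R$ and $y_1(x)=y_2(x)=x$. Take $z(x)=(x,x)$ with $I^{(z)}_1=\{1\}$ and $I^{(z)}_2=\{2\}$, and take $c(x)=x$ with $I^{(c)}_1=I^{(c)}_2=\{1\}$. All hypotheses hold except that the diagonal $Z$ is not open in $\mathbb R^2$. For the family of both actions, $Z_O$ is a point and $C_O=\mathbb R$, so no bijection exists.

**Example 5** (Without convexity)**.** We adapt the two-component construction of Peters (2015, Example 1). Let

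$$
X=Z=C=\mathbb R\times\big((0,1)^2\cup(2,3)^2\big),
$$

with $y_1=(x_1,x_2)$ and $y_2=(x_1,x_3)$. On $X$, the integer parts $\lfloor x_2\rfloor$ and $\lfloor x_3\rfloor$ are equal and locally constant. Hence both $z(x)=x$ and $c(x)=(x_1+\lfloor x_2\rfloor,\,x_2,\,x_3)$ are minAIRs, with $I_1=\{1,2\}$ and $I_2=\{1,3\}$. Identity (3) still holds, but $c_1=z_1$ on one component and $c_1=z_1+2$ on the other. Thus $c_O$ is not a function of $z_O$.
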